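# Order-Preserving Submatrices Forced by Low Rank

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An order-preserving submatrix (OPSM) of a gene expression matrix consists of $k$ rows that rank some $s$ columns in the same way. Ben-Dor, Chor, Karp and Yakhini measure its significance against a matrix with independent random rows. We ask how large an OPSM must occur merely because the matrix has low rank.

Let $r\ge2$ and $k\le n/(4r)^{4r}$. We prove that every $n$-by-$m$ matrix of rank at most $r$, with no ties within a row, contains a $k$-by-$s$ OPSM with
$$s\ \ge\ (23r)^{-4}\min\{m,\ (mn/k)^{1/r}\}.$$
For rational matrices, a randomized algorithm finds one in polynomial time. For $k\ge60r^2\ln n$, a random matrix of rank $r$ shows that the bound is sharp up to a factor polynomial in $r$. A restriction of the form $k\le n/r^{\Theta(r)}$ is necessary.

The bounds are unaffected by monotone distortions of the rows, and they extend to patterns with several columns per stage. We also show that the exact OPSM problem is polynomial in rank two and NP-complete in rank three.

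## 1. INTRODUCTION

Genes that take part in one biological process may rise and fall together in some tissues and be unrelated in the others. To capture such local behavior, Ben-Dor, Chor, Karp and Yakhini [4] proposed searching for many genes that order a subset of the tissues identically. They proved the problem NP-hard and gave a heuristic for it. They scored a pattern by bounding the chance that it appears when the rows are independent random permutations. Under that hypothesis a given ordering of $s$ tissues is supported by about a $1/s!$ fraction of the genes.

Expression data also has global structure. A few latent factors often explain much of its variation [2], and then the rows are far from independent. This raises a question that, to our knowledge, has not been studied: which local patterns are unavoidable consequences of a small number of global factors? We answer it when the factors determine the order within each row exactly. For fixed rank $r$, and over a wide range of parameters, the support that can be guaranteed for a pattern of length $s$ has order $nm/s^r$. It decays as a power of $s$, and the power is the rank.

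The question is of Ramsey type. Its ancestor is the monotone subsequence theorem of Erdős and Szekeres [13]. Versions for unrestricted matrices are known [9], but without further structure a constant fraction of the rows need agree on only boundedly many columns. For $m$ random points in an $r$-dimensional cube, the longest chain in the coordinatewise order has length of order $m^{1/r}$ [5]. That result concerns one prescribed set of $r$ rows, whereas we must consider all sets of rows.

Several geometric tools apply to low rank. The sign pattern of a matrix of bounded rank has a constant submatrix with a constant fraction of the rows and columns [1]. Cover's count of linearly inducible orderings [11] gives, by pigeonhole, an OPSM whose length has order $(n/k)^{1/(2r-2)}$, provided there are that many columns. Cuttings [10, 16] raise this exponent to $1/(r-1)$. The same-type lemma [3] can be used to get length of order $m^{1/r}$. Each of these arguments exploits only one of the quantities $n/k$ and $m$. In rank three with $n/k=m^{2/3}$, for instance, they give $m^{1/3}$, while the correct order is $m^{5/9}$.

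Our proof first orders blocks of columns using many rows, and then discards rows in order to sort the columns inside the blocks. Its closest precedents are the block-monotone sequences of Suk and Zeng [18] and the nearly total orders used by Pach, Rubin and Tardos [17] to find crossing segments in the plane. The two-level scheme also resembles the cutting proof of the Szemerédi–Trotter theorem [16]. To keep the loss polynomial in $r$ we use Forster's normalization [14]. Each borrowed step is credited where it occurs.

## 2. GOAL OF THE PAPER

Let $D$ be a real $n$-by-$m$ matrix whose rows are genes and whose columns are tissues. **Throughout, the entries within each row are distinct.**

A *complete model* of size $s$ is a sequence $(t_1,\dots,t_s)$ of distinct columns. Row $i$ *supports* it if $D[i,t_1]<\dots<D[i,t_s]$. A $k$-by-$s$ OPSM is a complete model together with $k$ supporting rows.

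We also treat the layered patterns suggested in [4]. A $k$-by-$s$ OPSM *of stage size* $\ell$ consists of $k$ rows and disjoint sets $T_1,\dots,T_s$ of $\ell$ columns each. In each of the $k$ rows, all entries in $T_j$ must be smaller than all entries in $T_{j+1}$. When no stage size is mentioned, $\ell=1$.

Only the order within rows matters, so we use the following notion (see [15], where rows and columns are interchanged). The matrix has *monotone rank at most* $r$ if there are vectors $v_1,\dots,v_n,p_1,\dots,p_m\in\mathbb R^r$ such that
$$D[i,j]<D[i,j']\iff v_i\cdot p_j<v_i\cdot p_{j'}.\tag{1}$$
This covers every matrix of rank at most $r$, and it allows each gene its own increasing response curve. We identify row $i$ with $v_i$. Table 1 shows how linear dependence creates support.

| gene \ tissue | (0,0) | (3,1) | (1,4) | (5,3) | (6,7) |
|---|---|---|---|---|---|
| (1,0) | **0** | **3** | 1 | **5** | **6** |
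| (1,1) | **0** | **4** | 5 | **8** | **13** |
| (0,1) | **0** | **1** | 4 | **3** | **7** |

*Table 1: An OPSM in rank two. Every positive combination of the first and last rows supports the bold model.*

Our goal is to show that the attainable number of stages is governed by
$$F=\min\left\{\frac m\ell,\ \Big(\frac{mn}{k\ell}\Big)^{1/r}\right\}.$$

**THEOREM 2.1.** *Let $r\ge2$, $1\le\ell\le m$ and $1\le k\le n/(4r)^{4r}$. Every $n$-by-$m$ matrix of monotone rank at most $r$ contains a $k$-by-$s$ OPSM of stage size $\ell$ with*
$$s\ge F/(23r)^4.$$
*Given rational vectors satisfying (1), a randomized algorithm finds one with probability at least $1/3$. Its running time is polynomial in the input length, with an exponent independent of $r$.*

If $D$ is rational and has rank at most $r$, Gaussian elimination supplies the vectors.

### 2.1 Organization

Section 3 locates the rank at which the exact problem becomes hard. Section 4 introduces a random factor model and proves the matching upper bound. Section 5 presents the algorithm and proves Theorem 2.1. Section 6 collects the consequences, and Section 7 lists what remains open. The restriction on $k$ is justified in Appendix I.

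## 3. OPSM IS NP-COMPLETE IN RANK THREE

The reduction in [4] uses ties and places no bound on the rank. We consider the following restricted problem.

**Instance:** A rational matrix of rank at most $r$, with no ties within a row, and integers $k,s$.

**Question:** Does the matrix contain a $k$-by-$s$ OPSM?

**THEOREM 3.1.** *The problem is solvable in polynomial time for $r=2$ and is NP-complete for $r=3$.*

PROOF. Let $r=2$ and $s\ge2$. The rows supporting a model lie in an open half-plane, so they lie in the cone generated by two of them. Conversely, a row in the cone generated by $u$ and $u'$ supports every model that both support. It therefore suffices to try all pairs $u,u'$, count the rows in their cone, and compute a longest common subsequence of their two orderings.

For $r=3$, membership in NP is clear. We reduce from Clique. Let the graph have vertices $1,\dots,n$ and edges $\{a_j,b_j\}$ for $1\le j\le M$. Let the required clique size be $q$, where $2\le q\le n-2$. Define polynomials
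$$\phi_a(x)=5(x-a)^2-1,\qquad g_0=0,\qquad f_j=g_{j-1}+\phi_{a_j},\qquad g_j=f_j+\phi_{b_j}.$$
Put $L=M+1$. For $0\le j\le M$ let $A_j=\{g_j+i/L:0\le i<L\}$, and call these $L^2$ polynomials *anchors*. The columns of the matrix are the anchors and $f_1,\dots,f_M$, evaluated at $x=1,\dots,n$. All have degree at most two, so the rank is at most three.

At integers, $\phi_a$ equals $-1$ at $a$ and is at least $4$ elsewhere. Hence $g_j-g_{j-1}\ge3$, and all rows order the anchors identically. The integer $f_j(x)$ behaves as follows:

- it equals $g_{j-1}(x)-1$ if $x=a_j$;
- it equals $g_j(x)+1$ if $x=b_j$;
- it lies in $[g_{j-1}(x)+4,\ g_j(x)-4]$ otherwise.

It follows that there are no ties. Moreover, $a_j$ is the only row in which $f_j$ lies below a member of $A_{j-1}$, and $b_j$ is the only row in which it lies above a member of $A_j$.

Set $k=n-q$ and $s=L^2+\binom q2$. Given a $q$-clique, take the rows outside it, all anchors, and the columns $f_j$ of its edges. This is a $k$-by-$s$ OPSM.

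Conversely, a $k$-by-$s$ OPSM omits fewer than $L$ anchors, so it meets every $A_j$. It also contains at least $\binom q2$ of the columns $f_j$. Since $k\ge2$, the presence of $f_j$ excludes the rows $a_j$ and $b_j$. The $q$ excluded rows therefore form a clique. ∎

## 4. THE STOCHASTIC MODEL

We now describe a matrix that has $r$ global factors and no planted pattern. Let $\mathbb B$ be the unit ball of $\mathbb R^r$.

1. Choose $v_1,\dots,v_n,p_1,\dots,p_m$ independently and uniformly from $\mathbb B$.
2. Set $D[i,j]=v_i\cdot p_j$.

Almost surely there are no ties.

**THEOREM 4.1.** *Let $r\ge2$, $n\ge3$ and $1\le\ell\le m$. With probability at least $1-\frac1n-\frac13(\ell/m)^r$, every $k$-by-$s$ OPSM of stage size $\ell$ with $k\ge60r^2\ln n$ satisfies $s\le34r^4F$.*

Write $\omega(A)=\operatorname{vol}(A)/\operatorname{vol}(\mathbb B)$. For a complete model $\tau=(t_1,\dots,t_s)$, the possible supporting rows form the convex set
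$$W(\tau)=\{v\in\mathbb B:\ v\cdot p_{t_1}<\dots<v\cdot p_{t_s}\}.$$
We use John's theorem [16]: a convex body in $\mathbb R^r$ contains an ellipsoid whose $r$-fold dilate about its center contains the body.

Put $\mu=m/\ell$. Call $\tau$ *wide* if $\omega(W(\tau))>w$, where $w=\mu(24r^3/s)^r$.

**LEMMA 4.2.** *A given model of size $s$ is wide with probability at most $\mu^{-s-r}2^{-rs}$.*

PROOF. We may assume $w<1$, so that $s>24r^3$. Draw auxiliary points $x_1,\dots,x_r$ independently and uniformly from $\mathbb B$. Let $\mathcal A$ be the event that they all lie in $W(\tau)$ and
$$|\det(x_1,\dots,x_r)|\ge\delta:=w(2r^2)^{-r}.$$
We estimate its probability in two ways.

First condition on the $x_i$, and suppose that the determinant condition holds. The ball contains a cube of side $2/\sqrt r$. Hence, for $p$ uniform in $\mathbb B$, the vector $(x_1\cdot p,\dots,x_r\cdot p)\in[-1,1]^r$ has density at most $(\sqrt r/2)^r/\delta$. The sequences of $s$ points of $[-1,1]^r$ that increase in every coordinate have volume $(2^s/s!)^r$. Using $s!\ge(s/e)^s$, we get
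$$\Pr[\mathcal A]\le\left(\frac{(2e\,r^{5/2}/s)^r}{w}\right)^{s}=\mu^{-s}\Big(\frac e{12\sqrt r}\Big)^{rs}\le\mu^{-s}4^{-rs}.$$

Next condition on the columns, and suppose that $\tau$ is wide. The closure of $W(\tau)$ contains an ellipsoid $c+M\mathbb B$ with $|\det M|\ge wr^{-r}$. All the $x_i$ fall in it with probability at least $(wr^{-r})^r$. Given this, the points $M^{-1}x_i$ are independent and uniform in a ball of radius one.

A slab of half-width $\eta$ occupies at most an $r\eta$ fraction of such a ball, because the ball contains the double cone over a central section. So each $M^{-1}x_i$, given its predecessors, is at distance at least $1/(2r)$ from their span with probability at least $1/2$. If this happens for every $i$, the determinant condition holds. Thus
$$\Pr[\mathcal A]\ge\Pr[\tau\text{ is wide}]\cdot\big(w/(2r^r)\big)^r.$$

Finally, $2r^r/w\le s^r/\mu\le2^s/\mu$, since $r\le s^{1/3}$ and $\log_2s\le s^{2/3}$. Comparing the two estimates proves the lemma. ∎

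**LEMMA 4.3.** *With probability at least $1-1/n$, every ellipsoid $E$ that contains $N\ge60r^2\ln n$ of the rows satisfies $N\le2n\,\omega(E)$.*

PROOF. We use the relative Vapnik–Chervonenkis inequality [6, Theorem 5.1], together with Sauer's lemma. Take a class of sets of VC dimension at most $h$ and $n$ independent samples from a law $P$. With probability at least $1-\eta$, every set $E$ in the class, containing $N$ samples, satisfies
$$N-nP(E)\le2\sqrt{N\Lambda},\qquad\Lambda=h\ln(2n+1)+\ln(4/\eta).$$
Ellipsoids are defined by quadratic inequalities, so we may take $h=\binom{r+2}2\le\frac32r^2$. With $\eta=1/n$ this gives $\Lambda\le\frac{15}4r^2\ln n$. Here $P(E)\le\omega(E)$, so $N>2n\,\omega(E)$ implies $N<16\Lambda\le60r^2\ln n$. ∎

PROOF OF THEOREM 4.1. By Lemma 4.2, the expected number of wide models of size $s$ is at most $\ell^s\mu^{-r}2^{-rs}$. Apply Markov's inequality and sum over $s$. With probability at least $1-\mu^{-r}/3$, there are fewer than $\ell^s$ wide models of size $s$, for every $s$. Assume this event and that of Lemma 4.3.

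Take an OPSM as in the theorem. Choosing one column from each stage gives $\ell^s$ models, each supported by all $k$ rows. One of them, $\tau$, is not wide. By John's theorem $W(\tau)$ lies in an ellipsoid $E$ with $\omega(E)\le r^rw$. Therefore
$$k\le2n\mu\,(24r^4/s)^r.$$
This gives $s\le34r^4(\mu n/k)^{1/r}$, and trivially $s\le\mu$. ∎

## 5. ALGORITHM

We return to an arbitrary matrix satisfying (1). For a nonempty set $K$ of rows, write $j<_Kj'$ if $D[i,j]<D[i,j']$ for every $i\in K$. This is a partial order on the columns.

A vector $z$ *splits* $K$ unless the numbers $v\cdot z$, for $v\in K$, are all positive or all negative. Thus $j$ and $j'$ are incomparable in $<_K$ exactly when $p_j-p_{j'}$ splits $K$.

### 5.1 Normalizing the Rows

The inequalities in (1) are strict. After a small perturbation we may therefore assume that any $r$ rows are linearly independent. For such vectors, Forster's theorem [14] gives an invertible matrix $A$ for which the unit vectors $Av_i/\|Av_i\|$ have second moment matrix $I/r$.

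Replace the rows by these unit vectors, and replace $p_j$ by $A^{-\mathsf T}p_j$. This preserves (1). We need only the weaker property
$$\frac1n\sum_i(v_i\cdot z)^2\ge\frac1{2r}\qquad\text{for all unit vectors }z.\tag{2}$$

Let $\varepsilon=1/(2r^2)$. For a row $u$, let $K(u)$ be the set of rows within distance $\varepsilon$ of $u$. Call $u$ *heavy* if $|K(u)|\ge n/(27r^2)^r$.

**LEMMA 5.1.** *There are heavy rows $u_1,\dots,u_r$ such that no nonzero vector splits all of $K(u_1),\dots,K(u_r)$.*

PROOF. The unit sphere can be covered by at most $(1+4/\varepsilon)^r\le(9r^2)^r$ balls of radius $\varepsilon/2$. A ball that contains a non-heavy row contains fewer than $n/(27r^2)^r$ rows. So at most $3^{-r}n\le n/(4r)$ rows are not heavy.

By (2), for each unit vector $z$ there is then a heavy row $v$ with $|v\cdot z|\ge1/(2\sqrt r)$. In particular, the heavy rows span $\mathbb R^r$.

Choose heavy rows $u_1,\dots,u_r$ maximizing $|\det(u_1,\dots,u_r)|$. By Cramer's rule, every heavy row is a combination of them with coefficients in $[-1,1]$. Hence for each unit vector $z$ some $i$ has $|u_i\cdot z|\ge1/(2r^{3/2})>\varepsilon$. This $z$ does not split $K(u_i)$. ∎

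The same-type lemma also yields $r$ sets with this property. The general bound in [8] makes each an $r^{-O(r^3)}$ fraction of the rows, whereas we need $r^{-O(r)}$.

### 5.2 Ordering Blocks of Columns

By Lemma 5.1, every two columns are comparable in at least one of the $r$ orders $<_{K(u_i)}$. The next lemma is a partial-order form of [18, Theorem 2.3], and the proof is that of Suk and Zeng.

**LEMMA 5.2.** *Let $<_1,\dots,<_r$ be partial orders on an $m$-element set, such that every pair is comparable in at least one of them. Let $a,R$ be positive integers with $m\ge a(12R)^r$. Then for some $i$ there are sets $X_1,\dots,X_R$ of size $a$ such that $x<_iy$ whenever $x\in X_j$, $y\in X_{j'}$ and $j<j'$.*

PROOF. Write $x\ll_iy$ if at least $a$ elements $z$ satisfy $x<_iz<_iy$. If some $\ll_i$ has a chain of $R+1$ elements, choose $a$ elements between each two consecutive members, and we are done.

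Otherwise, label each element by the lengths of the longest $\ll_i$-chains ending at it, for $i=1,\dots,r$. There are at most $R^r$ labels. Some label is shared by a set $Y$ of $N\ge12^ra$ elements, and no two of them are related by any $\ll_i$.

Count the triples in $Y$ that form a chain in some $<_i$. Choosing the order and the two ends first shows that there are at most $r(a-1)\binom N2$.

On the other hand, the same labeling argument applied to the orders $<_i$ shows that any $2^r+1$ elements contain such a triple. So there are at least
$$\binom N3\Big/\binom{2^r+1}3\ge6\cdot8^{-r}\binom N3$$
of them. It follows that $N-2\le\frac r28^r(a-1)\le12^r(a-1)$, a contradiction. ∎

### 5.3 Thinning the Rows

To sort the columns inside the blocks we pass to a smaller set of rows. This step is the random sampling method of Clarkson and Shor [10]. We give the proof because the dependence on the dimension matters.

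**LEMMA 5.3.** *Let $K$ be a nonempty set of rows in an open half-space $\{v:v\cdot u>0\}$. Let $Z$ be a finite list of vectors, none orthogonal to a member of $K$, and let $b\ge1$ be an integer. Then some $G\subseteq K$ with*
$$|G|\ge\frac{|K|}{2(9r^2b)^{r-1}}$$
*is split by at most $|Z|/b$ members of $Z$.*

PROOF. Scale the rows into the affine space $v\cdot u=1$, of dimension $d=r-1$, and enclose them in the interior of a simplex $\Delta$. Perturb the members of $Z$ separately, without changing any sign on $K$. We may then regard them as hyperplanes of this space that are in general position together with the $r$ facet hyperplanes of $\Delta$.

A subset $S\subseteq Z$ divides $\Delta$ into convex cells. We use their bottom-vertex triangulation [16, Section 6.5], defined as follows. A *flag* is a sequence $Q_0\supset Q_1\supset\dots\supset Q_d$ in which $Q_0$ is a cell and each $Q_i$ is a facet of $Q_{i-1}$. For each flag, take the convex hull of the lexicographically least points of $Q_0,\dots,Q_d$. The full-dimensional simplices so obtained cover $\Delta$ and have disjoint interiors.

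Perturb the rows so that none lies on the boundary of such a simplex, for any $S$. Let $\sigma_S(v)$ be the simplex containing $v$. Say that a hyperplane *cuts* a simplex if it meets its interior.

Put $N=4r^2b$. A flag is determined by an ordered list of $d$ hyperplanes and one of the at most $2^d$ cells at their common point. If $|S|\le N$, the number of flags is therefore at most
$$(2(N+r))^d\le(9r^2b)^{r-1}.\tag{3}$$
If $|Z|\le N$, take $S=Z$. No simplex is cut, and the one containing the most rows gives $G$.

Otherwise choose $S$ uniformly among the subsets of size $N$, and choose $h$ uniformly from $Z\setminus S$. Fix a row $v$ and put $S'=S\cup\{h\}$.

Suppose that $h$ contains no vertex of $\sigma_{S'}(v)$. The hyperplanes defining its flag all pass through the vertex $Q_d$, so $h$ is not among them. Removing $h$ may enlarge the faces $Q_i$, but it does not change them near their least points. By convexity these points remain least. Thus $\sigma_S(v)=\sigma_{S'}(v)$, and $h$ does not cut this simplex.

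At most $d(d+1)$ members of $S'$ contain a vertex of $\sigma_{S'}(v)$. Given $S'$, the hyperplane $h$ is uniform in $S'$. Hence
$$\Pr[h\text{ cuts }\sigma_S(v)]\le\frac{d(d+1)}{N+1}\le\frac1{4b}.$$
So the expected number of members of $Z$ that cut $\sigma_S(v)$ is at most $|Z|/(4b)$.

Call a simplex *good* if at most $|Z|/b$ members cut it. By Markov's inequality each row lies in a good simplex with probability at least $3/4$. Consequently, with probability at least $1/2$, at least half of the rows do. By (3), some good simplex then contains the required number of rows. Any member of $Z$ that splits these rows cuts that simplex. ∎

### 5.4 Assembling the Submatrix

We now prove the existence statement of Theorem 2.1. Put
$$t=\frac n{(4r)^{4r}k}\ge1,\qquad b=\min\Big\{\Big\lfloor\frac m\ell\Big\rfloor,\ \big\lfloor t^{1/(r-1)}\big\rfloor\Big\},\qquad R=\max\Big\{1,\ \Big\lfloor\frac1{12}\Big(\frac m{b\ell}\Big)^{1/r}\Big\rfloor\Big\}.$$

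**Step 1: choose the blocks.** Find a heavy row $u$ and blocks $X_1,\dots,X_R$ of $b\ell$ columns each, ordered by $<_{K(u)}$. If $R\ge2$, they exist by Lemmas 5.1 and 5.2. If $R=1$, any heavy row and any $b\ell$ columns will do. Let $X$ be the union of the blocks.

**Step 2: choose the rows.** Let $Z$ contain one difference $p_j-p_{j'}$ for each unordered pair of columns in a common block. Then $|Z|<|X|b\ell/2$. Apply Lemma 5.3 to $K(u)$. The resulting set $G$ satisfies
$$|G|\ge\frac n{(27r^2)^r\cdot2(9r^2b)^{r-1}}\ge\frac n{(4r)^{4r}\,b^{r-1}}\ge k.$$
Columns in different blocks remain comparable in $<_G$. So $X$ has at most $|Z|/b<|X|\ell/2$ incomparable pairs.

**Step 3: choose the stages.** As in [17], a partial order with few incomparable pairs yields ordered blocks. At least half of the columns of $X$ are incomparable with fewer than $2\ell$ others in $X$. List these columns in the order given by one row of $G$.

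If two listed columns are incomparable, transitivity makes every column between them incomparable with one of the two. So fewer than $4\ell$ listed columns lie between them. Cut the list into consecutive segments of length $5\ell$, and keep the first $\ell$ columns of each complete segment. With any $k$ rows of $G$, the kept sets are the stages of an OPSM.

The list has at least $Rb\ell/2$ members, so we get at least $\lfloor Rb/10\rfloor$ stages. A single stage is always available. Hence we obtain $s\ge Rb/20$.

If $b=\lfloor m/\ell\rfloor$, then $s\ge m/(40\ell)$. Otherwise $b^{1-1/r}\ge t^{1/r}/2$. Since $R\ge\frac1{24}(m/(b\ell))^{1/r}$, in that case
$$s\ge\frac{(m/\ell)^{1/r}\,b^{1-1/r}}{480}\ge\frac1{960\,(4r)^4}\Big(\frac{mn}{k\ell}\Big)^{1/r}.$$
As $960\cdot4^4<23^4$, both cases give $s\ge F/(23r)^4$.

### 5.5 Running Time

Diakonikolas, Tzamos and Kane [12, Theorem 1.5] give a randomized polynomial-time algorithm for approximate Forster normalization. With error parameter $1/2$, it achieves (2) with high probability, unless some proper subspace of dimension $j$ contains more than $jn/r$ rows. General position excludes this. Square roots can be avoided by keeping the vectors unnormalized and comparing squared inner products.

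There is no need to find the determinant maximizer of Lemma 5.1. When $R\ge2$, we try every heavy row $u$ and compute, by dynamic programming, a longest chain of the relation $\ll$ derived from $<_{K(u)}$. The proof of Lemma 5.2 shows that one of these chains has at least $R+1$ elements.

In Step 2 the bound (3) is at most $n$. The vertices, flags and simplices can therefore be listed directly in polynomial time, even though $r$ is not fixed. Step 3 consists of counting and sorting.

The general position requirements ask that at most exponentially many nonzero polynomials, of polynomial degree, do not vanish. Small random perturbations with polynomially many bits meet them with high probability. The sample in Lemma 5.3 succeeds with probability at least $1/2$, so the whole run succeeds with probability at least $1/3$. This completes the proof of Theorem 2.1. ∎

## 6. RESULTS

Let $s^*$ be the largest integer such that every $n$-by-$m$ matrix of rank at most $r$ contains a $k$-by-$s^*$ OPSM of stage size $\ell$. The probability in Theorem 4.1 is positive, so that theorem and Theorem 2.1 answer our question.

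**COROLLARY 6.1.** *Let $r\ge2$, $n\ge3$, $1\le\ell\le m$ and $60r^2\ln n\le k\le n/(4r)^{4r}$. Then*
$$\frac F{(23r)^4}\le s^*\le34r^4F.$$
*The same bounds hold with monotone rank in place of rank.*

In this range the random factor model is nearly extremal. On the event of Theorem 4.1, a successful run of our algorithm comes within a factor $O(r^8)$ of the optimal number of stages.

We next turn to significance. The score used in [4] is
$$U(s,k)=m(m-1)\cdots(m-s+1)\cdot\Pr\big[\mathrm{Bin}(n,1/s!)\ge k\big],$$
and small values count as significant.

**COROLLARY 6.2.** *For each $r\ge2$ there is $c_r>0$ such that, for all sufficiently large $n$ and $m$, every $n$-by-$m$ matrix of monotone rank at most $r$ contains an OPSM with*
$$U(s,k)\le\exp(-c_r\,n\,m^{1/r}\ln m).$$

PROOF. Theorem 2.1 gives an OPSM with $k=\lfloor n/(4r)^{4r}\rfloor$ and $s=\lceil m^{1/r}/(23r)^4\rceil$. Now use $U(s,k)\le m^s2^n(e/s)^{sk}$. ∎

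A small value of $U$ is valid evidence against independent uniform rows. By itself it does not indicate a local process, since a bounded number of global factors forces such values in every large matrix. Against the model of Section 4, the appropriate quantity to examine is $s\,(k/(mn))^{1/r}$.

Finally, the restriction on $k$ in Theorem 2.1 has the correct form.

**THEOREM 6.3.** *There is $c>0$ such that the following holds for every sufficiently large $r$. There are matrices of rank at most $r$, with $m$ arbitrarily large, in which every OPSM with at least $n/r^{r/5}$ rows has at most $m^{\exp(-c\sqrt r)}$ columns.*

The proof is in Appendix I. For large $r$ the exponent $\exp(-c\sqrt r)$ is smaller than $1/r$. Hence $(4r)^{4r}$ cannot be replaced by $r^{r/5}$ in Theorem 2.1.

## 7. CONCLUDING REMARKS

Within the range of Corollary 6.1, we have determined the size of the order-preserving patterns forced by rank $r$, up to a factor polynomial in $r$. The best polynomial remains open. So does the behavior for $k<60r^2\ln n$, where the lower bound still holds but we have no matching construction in general.

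Our constants are large, and we draw no conclusion about the breast cancer data analyzed in [4]. We also assume that the factors determine the order in each row exactly. Applications would need smaller constants and a version that allows measurement noise.

The algorithm needs the vectors in (1). It would be interesting to achieve the same guarantee in polynomial time when only the row permutations are given.

## Appendix I: Necessity of the Restriction on k

We prove Theorem 6.3. Let $g$ be a standard Gaussian vector in $\mathbb R^r$. For a finite set $G$ of unit vectors, put $\gamma(G)=\mathbb E\max_{v\in G}v\cdot g$. We use two standard facts [7].

- *Sudakov's inequality.* If the members of $G$ are at pairwise distance at least $\theta$, then $\gamma(G)\ge c_1\theta\sqrt{\ln|G|}$, for an absolute constant $c_1>0$.
- *Gaussian concentration.* $\Pr[\max_{v\in G}v\cdot g\le0]\le e^{-\gamma(G)^2/2}$.

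**The rows.** Let $\theta=r^{-1/4}$, and take a maximal set of unit vectors at pairwise distance at least $\theta$. The balls of radius $\theta$ around them cover the sphere. Each ball covers at most a $\theta^{r-1}$ fraction of it, by monotonicity of surface area for convex bodies. Hence $n\ge r^{(r-1)/4}$.

Call a set $G$ of rows *large* if $|G|\ge n/r^{r/5}$. For $r\ge10$, a large set has $\ln|G|\ge r/20$, and so $\gamma(G)\ge c_2r^{1/4}$. The probability that $g$ fails to split $G$ is therefore at most
$$\beta=2\exp(-c_2^2\sqrt r/2).$$

Draw independent copies $g_1,g_2,\dots$ of $g$. Almost surely none is orthogonal to a row. There are finitely many large sets, so the law of large numbers applies to all of them at once. For every sufficiently large $J$, each large set is split by all but at most $2\beta J$ of $g_1,\dots,g_J$.

**The columns.** Take $m=2^J$ columns
$$p_x=\sum_{j=1}^J\eta^jx_jg_j,\qquad x\in\{0,1\}^J,$$
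and let the entries be $v\cdot p_x$. Choose $\eta>0$ so small that, for every row $v$ and all $x\ne y$, the number $v\cdot(p_x-p_y)$ has the sign of $(x_j-y_j)\,v\cdot g_j$, where $j$ is the first index at which $x$ and $y$ differ. The matrix then has no ties within a row, and its rank is at most $r$.

Let an OPSM have a large row set $G$, and let $I$ be the set of indices $j\le J$ for which $g_j$ does not split $G$. Any two of its columns first differ at an index in $I$. Its columns are therefore determined by their coordinates in $I$, and
$$s\le2^{|I|}\le m^{2\beta}.$$
For a suitable absolute constant $c>0$ and all large $r$, we have $2\beta\le\exp(-c\sqrt r)$. ∎
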